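# Lower Bounds for Kernel Estimators of Density Derivatives of Stationary Markov Processes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For ergodic diffusions, kernel estimators of the $m$-th derivative of the invariant density have variance of order $1/(th^{2m-1})$. We show that the integrated variance is never of smaller order for a stationary càdlàg Markov process on the line that is reversible or has a spectral gap, on any interval where its density is positive and continuously differentiable. Under a spectral gap we also compare constants, relative to the accuracy of the density estimator itself. Diffusions are optimal among reversible processes. Irreversibility gains at most a factor $e$, and at most a factor 2 under a mean-square continuity condition. The factor 2 is sharp.

*Mathematics Subject Classification:* 60J25, 60J55, 62G07, 62G20.

*Keywords and Phrases:* Markov processes, density derivatives, rate of convergence, local time, commute time.

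## 1 Introduction

Let $X$ be a stationary real-valued Markov process with marginal density $f$, observed on $[0,t]$. Given a kernel $K$ and a bandwidth $h$, put $K_h=K(\cdot/h)/h$ and let $K_h^{(m)}$ be the $m$-th derivative of $K_h$. The kernel estimator of $f^{(m)}$ is

$$\hat f^{(m)}_{t,h}(x)=\frac1t\int_0^tK_h^{(m)}(x-X_s)\,ds. \tag{1.1}$$

For diffusions these estimators go back to Banon (1978). When $m=0$, irregular paths often make the parametric rate $\sqrt t$ possible, see Castellana and Leadbetter (1986), Bosq (1997) and Kutoyants (1998). Lucas (1998) found continuous-time models in which the derivative has this rate too. Van Zanten (2000) showed that ergodic diffusions are not among them. For $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ and $m\ge1$, he obtained the rate $(th^{2m-1})^{1/2}$ and the asymptotic variance $4\kappa f(x)/\sigma^2(x)$, where

$$\kappa=\int\big[K^{(m-1)}(w)\big]^2dw.$$

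Later work includes exact minimax theory for $f'$ within the diffusion model (Dalalyan and Kutoyants (2003)) and upper bounds for derivatives under mixing (Schmisser (2013)). The density itself has been treated for jump diffusions (Amorino and Nualart (2021)) and for general Markov processes (Dexheimer, Strauch and Trottner (2020)).

These results do not tell us whether the slower rate is due to the diffusion equation or to the Markov property alone. Could another Markov process do better, and if not in rate, then by what constant? We know of no earlier treatment of this question.

Running a process faster reduces every variance, so a comparison of constants needs a unit. We use the accuracy of the density estimator. For an interval $I$ and bandwidths $h_t\to0$, put

$$D(x,y)=\liminf_{t\to\infty}\ t\operatorname{Var}\left[\frac{\hat f_{t,h_t}(x)}{f(x)}-\frac{\hat f_{t,h_t}(y)}{f(y)}\right],\qquad D_I=\operatorname*{ess\,sup}_{x,y\in I}D(x,y),$$

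$$V=\limsup_{t\to\infty}\ th_t^{2m-1}\int_I\frac{\operatorname{Var}\hat f^{(m)}_{t,h_t}(x)}{f^2(x)}\,dx.$$

We prove that $V>0$ for every process, as specified in section 2, that is reversible or has a spectral gap. Among processes with a spectral gap, diffusions satisfy $V=\kappa D_I$, all reversible processes satisfy $V\ge\kappa D_I$, and all processes satisfy $V\ge\kappa D_I/e$. If $D$ tends to zero uniformly at the diagonal, then $e$ can be replaced by 2, and by nothing smaller. These statements concern the estimators (1.1) for each individual process. They are not minimax bounds over all estimators.

The reversible case has a short heuristic explanation. There $D$ is twice the commute time $R$, which is an effective resistance and hence a metric (Chandra et al. (1989)). A nonzero metric cannot be uniformly $o(|x-y|)$, so the fluctuations of $\hat f$ are at least as rough as Brownian motion.

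Commute times form a metric without reversibility as well (see Doyle and Steiner (2011)), but the argument then breaks down. The local time at $x$ may grow by jumps of some size $\delta(x)$, and one finds

$$D(x,y)=2R(x,y)-\delta(x)-\delta(y).$$

At nearby points these terms almost cancel, and the triangle inequality is useless along a fine partition. We combine it with a multiplicative inequality for $R$ to obtain the factor $e$. For the factor 2 we show that where $\delta>0$, the process traverses a fine grid almost deterministically in one direction.

Section 2 describes the model. Section 3 contains the main theorem, a consequence for the mean integrated squared error, and examples showing sharpness. The theorem is proved in section 4.

## 2 Model assumptions

The process $X=(X_t)_{t\in\mathbb R}$ is stationary, has càdlàg paths and has the simple Markov property. We do not assume the strong Markov property, transition densities or the existence of local times. The law of $X_0$ is $\mu$, and we write $\mu g=\int g\,d\mu$. We fix a bounded open interval $I$ and assume that $\mu$ has a positive, continuously differentiable density $f$ on a neighbourhood of its closure.

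We also fix $m\in\{1,2,\dots\}$. The kernel $K$ is a symmetric, compactly supported probability density of class $C^m$. The bandwidth $h_t>0$ is deterministic, continuous in $t$, and tends to 0.

The operators $P_tg(x)=E(g(X_t)\mid X_0=x)$ form a strongly continuous semigroup on $L^2(\mu)$. We say that $X$ has a *spectral gap* if, for some $\gamma>0$,

$$\|P_tg\|_{L^2(\mu)}\le e^{-\gamma t}\|g\|_{L^2(\mu)}\qquad\text{whenever }\mu g=0,\ t\ge0. \tag{2.1}$$

For bounded $g$ let $\Gamma_t(g)=\int_0^t(g(X_s)-\mu g)\,ds$. We recall the standard martingale approximation. Under (2.1), put $\phi=\int_0^\infty P_s(g-\mu g)\,ds$. Then $\Gamma_t(g)+\phi(X_t)-\phi(X_0)$ is a martingale with variance $t\Sigma_0(g)$, where

$$\Sigma_0(g)=2\langle\phi,g-\mu g\rangle=2\lim_{s\downarrow0}s^{-1}\langle\phi,\phi-P_s\phi\rangle\ge2\gamma\|\phi\|^2_{L^2(\mu)}.$$

Consequently

$$\Big|\sqrt{E\Gamma_t^2(g)}-\sqrt{t\Sigma_0(g)}\Big|\le\sqrt{2\Sigma_0(g)/\gamma}. \tag{2.2}$$

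The relative error is uniform in $g$. So under (2.1) we may compute $V$ and $D$ by letting first $t\to\infty$ and then $h\to0$.

## 3 Main results

Two conditions appear in the statements.

$A_1$: The process has a spectral gap.

$A_2$: $\operatorname{ess\,sup}\{D(x,y):x,y\in I,\ |x-y|\le r\}\to0$ as $r\to0$.

Condition $A_2$ expresses mean-square continuity of the limiting fluctuations of the density estimator. The value $V=\infty$ is allowed below.

**Theorem 3.1.** *(a) If $A_1$ holds or $X$ is reversible, then $V>0$ and*

$$\lim_{t\to\infty}t\int_I\operatorname{Var}\hat f^{(m)}_{t,h_t}(x)\,dx=\infty.$$

*(b) If $A_1$ holds, then*

$$V\ge c\,\kappa D_I$$

*with $c=1/e$. One may take $c=1/2$ if $A_2$ also holds, and $c=1$ if $X$ is also reversible. The last two constants are best possible.*

Part (a) excludes the parametric rate. Taking the bias into account gives a quantitative version.

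**Corollary 3.2.** *Suppose that $A_1$ holds or $X$ is reversible. Suppose also that $f$ is of class $C^{m+2}$ near the closure of $I$ and that $f^{(m+2)}$ does not vanish identically on $I$. Then*

$$\limsup_{t\to\infty}\ t^{4/(2m+3)}\,E\int_I\big[\hat f^{(m)}_{t,h_t}(x)-f^{(m)}(x)\big]^2dx>0.$$

*Proof.* By Taylor's formula the bias equals $\frac12h_t^2f^{(m+2)}\int w^2K(w)\,dw+o(h_t^2)$, uniformly on $I$. Since $V>0$, there is a sequence of times tending to infinity along which the risk exceeds a positive multiple of $h_t^4+1/(th_t^{2m-1})$. This sum is at least $t^{-4/(2m+3)}$. □

The next two examples prove the last assertion of the theorem.

**Example 3.3 (diffusions).** Let $X$ be an ergodic diffusion with continuous coefficients and $\sigma>0$ that satisfies $A_1$, for instance an Ornstein–Uhlenbeck process. Solving the Poisson equation gives the familiar formula

$$\Sigma_0(g)=4\int\frac{G^2(z)}{\sigma^2(z)f(z)}\,dz,\qquad G(z)=\int_{-\infty}^z(g-\mu g)\,d\mu.$$

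For $g=K_h^{(m)}(x-\cdot)$, partial integration gives $\mu g=O(h^{1-m})$ and $G(z)=-K_h^{(m-1)}(x-z)f(z)+O(h^{1-m})$. For $g=K_h(x-\cdot)/f(x)-K_h(y-\cdot)/f(y)$ with $x<y$, we have $\mu g\to0$ and $G\to1_{(x,y)}$ boundedly almost everywhere. In both cases the tails of the integral are $O((\mu g)^2)$. Hence

$$D(x,y)=4\int_x^y\frac{dz}{\sigma^2f},\qquad V=4\kappa\int_I\frac{dz}{\sigma^2f}=\kappa D_I.$$

These processes attain the rate of corollary 3.2 with $h_t=t^{-1/(2m+3)}$.

**Example 3.4 (the factor 2).** Let $Z>0$ have a density, mean 1 and finite variance. Let $X$ move upwards at unit speed on $[0,1)$, modulo 1, and make independent downward jumps distributed as $\varepsilon Z$ at rate $1/\varepsilon$. Then $f=1$. For $\xi\in2\pi\mathbb Z\setminus\{0\}$, the operator $P_t$ multiplies $e^{i\xi x}$ by $e^{-t\psi(\xi)}$, where

$$\psi(\xi)=-i\xi+\varepsilon^{-1}\big(1-Ee^{-i\varepsilon\xi Z}\big).$$

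By the Riemann–Lebesgue lemma $\inf\operatorname{Re}\psi>0$, so $A_1$ holds. In terms of Fourier coefficients, $\Sigma_0(g)=\sum_{\xi\ne0}s(\xi)|\hat g(\xi)|^2$ with $s=2\operatorname{Re}(1/\psi)$. Moreover $\xi^2s(\xi)\to2/\varepsilon$ as $|\xi|\to\infty$. If $I$ has length $r$, Parseval's identity therefore gives

$$V=\frac{2\kappa r}{\varepsilon},\qquad D(x,y)=\sum_{\xi\ne0}2\big(1-\cos\xi(x-y)\big)s(\xi).$$

In particular $A_2$ holds. For fixed $\xi$ we have $\varepsilon s(\xi)\to4/(\xi^2EZ^2)$ as $\varepsilon\to0$. Since $\sum_{\xi\ne0}2(1-\cos\xi r)/\xi^2=r(1-r)$, Fatou's lemma yields

$$\limsup_{\varepsilon\to0}\frac V{\kappa D_I}\le\frac{EZ^2}{2(1-r)}.$$

This can be made arbitrarily close to $1/2$.

Without $A_2$ we know only that the best constant lies between $1/e$ and $1/2$. The last example explains two features of the theorem.

**Example 3.5.** Some hypothesis is needed in part (a). For the pure rotation $X_t=X_0+t$ modulo 1 we have $|\Gamma_t(g)|\le2\sup|g|$. So $t\operatorname{Var}\hat f^{(m)}_{t,h_t}\to0$ uniformly if $h_t$ decreases slowly.

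The integral over $I$ cannot be replaced by a typical point either. Let $\rho_n$ be an atomless probability measure on a compact null set $F_n\subset[0,1]$ lying within $n^{-2}$ of the $n$-th rational in $[0,1]$, and put $\rho=\sum e^{-n}\rho_n$. Consider the reflecting generalized diffusion with Dirichlet form $\int(dg/d\rho)^2d\rho$ on $L^2[0,1]$. It is reversible, satisfies $A_1$, and has $f=1$ and $\Sigma_0(g)=2\int G^2d\rho$.

By the Borel–Cantelli lemma, almost every $x$ satisfies $\inf_nn^2\operatorname{dist}(x,F_n)>0$. For such $x$, the mass $\rho[x-h,x+h]$ decays faster than every power of $h$. Hence

$$t\,E\big[\hat f^{(m)}_{t,h_t}(x)-f^{(m)}(x)\big]^2\to0\quad\text{for almost every }x,$$

although the integral of this quantity over $I$ tends to infinity.

## 4 Proof of the main theorem

The proof has three steps. Section 4.1 reduces the theorem to an inequality for squared increments of local time. Section 4.2 represents these increments by a finite Markov chain, and section 4.3 proves the inequality. The letter $C$ denotes constants that may change from line to line.

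### 4.1 Step one

Fix $\lambda>0$ and let $\zeta$ be exponential with rate $\lambda$, independent of $X$. Define a random signed measure by $\nu(g)=\sqrt\lambda\,\Gamma_\zeta(g)$, and put $\Sigma_\lambda(g)=E\nu(g)^2$. The counterpart of $V$ is

$$V_\lambda=\limsup_{h\to0}\ h^{2m-1}\int_I\frac{E\big[K_h^{(m)}*\nu(x)\big]^2}{f^2(x)}\,dx.$$

The next two results do not require $A_1$.

**Lemma 4.1.** *If $V_\lambda<\infty$, then $\nu(dx)=Y(x)\mu(dx)$ on $I$, where $EY^2$ is locally integrable on $I$. With $d(x,y)=E[Y(x)-Y(y)]^2$, every $[a,b]\subset I$ satisfies*

$$\kappa\liminf_{r\to0}\frac1r\int_a^{b-r}d(x,x+r)\,dx\le V_\lambda.$$

*Proof.* We use a local reproducing identity, as in Rychkov (2001). Choose $\Theta\in C_c^\infty$ such that $\Phi=K*\Theta$ has integral 1 and vanishing moments of orders $1,\dots,m-1$. With subscripts denoting dilations as for $K$, we have $\Phi-\Phi_2=\Psi^{(m)}$ for some $\Psi\in C_c^\infty$. Thus

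$$\Phi_h*\Phi_h-\Phi_{2h}*\Phi_{2h}=h^m\,\Psi_h*\big(\Theta_h*K_h^{(m)}+\Theta_{2h}*K_{2h}^{(m)}\big).$$

For compact $J\subset I$, the convolution of the right side with $\nu$ has norm $O(h^{1/2})$ in $L^2(\Omega\times J)$. So $\Phi_h*\Phi_h*\nu$ converges in that space along $h=2^{-j}$, and its limit is a density of $\nu$. This gives $Y$.

Take $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on $[a,b]$. Put $Z=\chi Y$ and

$$A(h)=h^{2m-1}E\int\big[K_h^{(m)}*Z\big]^2dx,\qquad B(r)=\frac1rE\int[Z(x+r)-Z(x)]^2dx.$$

The function $w=\chi/f$ is Lipschitz. By Young's inequality, the difference

$$K_h^{(m)}*Z(x)-w(x)\,K_h^{(m)}*\nu(x)=\int K_h^{(m)}(x-y)[w(y)-w(x)]\,\nu(dy)$$

has norm $O(h^{1-m})$ in $L^2(\Omega\times\mathbb R)$. Hence $\limsup_{h\to0}A(h)\le V_\lambda$. Young's inequality also gives $A(h)\le C/h$ for all $h>0$.

For $0<\varepsilon<1$ let $M_\varepsilon=(2\pi)^{-1}\int|\xi|^{1-\varepsilon}E|\hat Z(\xi)|^2d\xi$. By the theorems of Plancherel and Tonelli,

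$$\int_0^\infty A(h)h^{\varepsilon-1}dh=M_\varepsilon\int_0^\infty s^{2m-2+\varepsilon}|\hat K(s)|^2ds,$$

$$\int_0^\infty B(r)r^{\varepsilon-1}dr=M_\varepsilon\int_0^\infty2(1-\cos s)s^{\varepsilon-2}ds.$$

As $\varepsilon\to0$, the integrals on the right tend to $\pi\kappa$ and $\pi$, respectively. Multiplying both identities by $\varepsilon$ and passing to the limit gives $\kappa\liminf_{r\to0}B(r)\le\limsup_{h\to0}A(h)$. □

We call $x$ a *Lebesgue point* if $r^{-1}\int_{x-r}^{x+r}d(x,y)\,dy\to0$. Almost every point is one, by the differentiation theorem for functions with values in a separable Hilbert space.

**Proposition 4.2.** *Suppose that $\nu$ has a density $Y$ as in lemma 4.1. For a suitable version of $Y$ there is a set $I_0\subset I$ of full measure, consisting of Lebesgue points, with the following property. Let $a<b$ belong to $I_0$. Take a sequence of partitions of $[a,b]$ by points of $I_0$, with mesh tending to 0, and let $S_n$ be the sum of $d(x_i,x_{i+1})$ over the $n$-th partition. Then*

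$$c\,d(a,b)\le\liminf_nS_n$$

*with $c=1/e$. One may take $c=1/2$ if $Y:I_0\to L^2(P)$ is uniformly continuous, and $c=1$ if $X$ is reversible.*

*Proof of theorem 3.1, given proposition 4.2.* Suppose that $V_\lambda<\infty$ and let $a<b$ belong to $I_0$. Partition $[a,b]$ by its endpoints and the grid $a+U+r\mathbb Z$, with $U$ uniform on $(0,r)$. Almost surely all partition points lie in $I_0$. Since $a$ and $b$ are Lebesgue points, the expected sum is $r^{-1}\int_a^{b-r}d(x,x+r)\,dx+o(1)$. The two preceding results therefore give

$$c\,\kappa\,d(a,b)\le V_\lambda. \tag{4.1}$$

It follows that $V_\lambda>0$. Otherwise $d=0$ on $I_0$, so $\nu(g)=0$ for every bounded $g$ with compact support in $I$ and $\mu g=0$. Then $\Gamma_t(g)=0$ for all $t$, which forces every such $g$ to vanish almost everywhere. This is absurd.

For part (a) we note that

$$\Sigma_1(g)\le Ct^{-1}E\Gamma_t^2(g)\qquad\text{for all large }t,\text{ uniformly in }g. \tag{4.2}$$

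Under $A_1$ this follows from (2.2). If $X$ is reversible, the autocovariance of $g(X)$ is nonnegative, so $t^{-1}E\Gamma_t^2(g)$ is nondecreasing. Also $E\Gamma_t^2(g)\le\lceil t\rceil^2E\Gamma_1^2(g)$, and (4.2) follows again. Since $h_t$ passes through all small values, we obtain $V\ge V_1/C>0$.

If the limit in (a) failed, (4.2) would give $h_n\to0$ such that $K_{h_n}^{(m)}*\nu$ is bounded in $L^2(\Omega\times I)$, with $\lambda=1$. Convolve with $K_h$ and apply Fatou's lemma. On an interval $I'$ with closure in $I$, this bounds $K_h^{(m)}*\nu$ in $L^2(\Omega\times I')$ uniformly for small $h$. That contradicts $V_1>0$ for $I'$.

For part (b) we may assume $V<\infty$. Integrating (2.2) over the law of $\zeta$ gives $\Sigma_\lambda(g)=(1+O(\sqrt\lambda))\Sigma_0(g)$ as $\lambda\to0$, uniformly in $g$. At Lebesgue points, $K_h*\nu(x)/f(x)\to Y(x)$ in $L^2(P)$. Hence

$$V_\lambda=(1+O(\sqrt\lambda))V,\qquad d(x,y)=(1+O(\sqrt\lambda))D(x,y)\quad(x,y\in I_0).$$

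Under $A_2$ the map $Y$ is uniformly continuous on $I_0$, because its values there are limits of local averages. Now let $\lambda\to0$ along a sequence in (4.1). □

### 4.2 Step two

We now work under the hypothesis of proposition 4.2. We first construct local times from the occupation measure. See Geman and Horowitz (1980) for background on this point of view.

By monotonicity and stationarity, the occupation measure of every bounded time interval is almost surely absolutely continuous on $I$. Let $\ell^x$ be the vague limit of the measures

$$\frac{1\{|X_t-x|<1/n\}}{\mu(x-1/n,x+1/n)}\,dt$$

on the time axis, and put $\ell^x=0$ if the limit does not exist. Disintegration of $dt$ along $t\mapsto X_t$, Lebesgue differentiation and Fubini's theorem show the following. For almost every $x\in I$, the limit exists almost surely and is carried by $\{t:X_t=x\}$. The measures $\ell^x$ form the disintegration with respect to $\mu$, so we may take $Y(x)=\sqrt\lambda(\ell^x[0,\zeta]-\zeta)$.

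Let $P^x$ be the conditional law of the two-sided path given $X_0=x$, and let $\theta_t$ be the shift. For almost every $x$, past and future are independent under $P^x$, and Campbell's formula

$$E\int H(t,\theta_tX)\,\ell^x(dt)=\int E^xH(t,X)\,dt \tag{4.3}$$

holds for all measurable $H\ge0$. Indeed, both sides integrate against $g(x)\mu(dx)$ to $\int E[g(X_t)H(t,\theta_tX)]\,dt$, and the $\sigma$-fields involved are countably generated.

The event that the limit defining $\ell^y$ exists is shift invariant. By (4.3), if it has $P$-probability one, it has $P^x$-probability one. On this event, the restriction of $\ell^y$ to an open time interval depends only on the path in that interval.

Next we identify the atoms. For every square integrable functional $H$ of the path,

$$E(H\mid X_s,\ |s|\le\eta)\to E(H\mid X_0)\quad\text{in }L^2\text{ as }\eta\to0.$$

For finite products of bounded variables $g_j(X_{t_j})$, this follows from the Markov property, the strong continuity of $P_t$ and its adjoint, and the $L^2$-continuity of $s\mapsto g(X_s)$. The general case follows by density.

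The variable $\ell^{X_0}\{0\}$ is determined by the path on any neighbourhood of 0. It therefore equals $\delta(X_0)$ almost surely on $\{X_0\in I\}$, for some function $\delta\ge0$. By (4.3), for almost every $x$, either $\delta(x)=0$ and $\ell^x$ is diffuse, or $\ell^x$ is $\delta(x)$ times a simple point process. Let $I_0$ be the set of Lebesgue points with $EY^2(x)<\infty$ at which all these statements hold.

Fix a finite set $F\subset I_0$ and $\varepsilon>0$. For each $x\in F$ we place *marks of type $x$* on the time axis.

- If $\delta(x)>0$, the marks are the atoms of $\ell^x$, and we put $\delta_x=\delta(x)$.
- If $\delta(x)=0$, the marks form, given $X$, an independent Poisson process with intensity $\ell^x/\varepsilon$, and we put $\delta_x=\varepsilon$.

Almost surely no two marks coincide. List the types of the marks in $(0,\zeta)$ in order, and end this word with an extra symbol $*$.

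Let $p(x,y)$ be the $P^x$-probability that the word begins with $y$, and let $p(*,y)$ be the corresponding $P$-probability. We apply (4.3), together with Mecke's formula for the Poisson marks, and use the independence of past and future and the lack of memory of $\zeta$. The $P$-probability that the word begins with $x_1\cdots x_ny$ is then

$$p(x_n,y)\,\frac1{\delta_{x_n}}\int_0^\infty e^{-\lambda t}P^{x_n}\big(\text{the marks in }(-t,0)\text{ read }x_1\cdots x_{n-1}\big)\,dt.$$

So a concatenation of independent words is an irreducible Markov chain on $F\cup\{*\}$ with transition matrix $p$. The number $N_x$ of letters $x$ in a word has mean $1/(\lambda\delta_x)$. Thus $x\mapsto1/\delta_x$ is an invariant measure, where $\delta_*=1/\lambda$. If $X$ is reversible, the sequence of marks in $(0,\zeta)$ has the same law as its reversal, and the chain is reversible.

We write $\Pr_x$ for the law of the chain started at $x$, and $T_y$ and $T_y^+$ for hitting and return times. Let $u(x,y)$ be $\delta_y$ times the expected number of visits to $y$ during $[0,T_*)$ under $\Pr_x$. Put

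$$R(x,y)=u(x,x)+u(y,y)-u(x,y)-u(y,x),\qquad\bar d(x,y)=2R(x,y)-\delta_x-\delta_y.$$

Counting ordered pairs of marks gives, for $x,y\in F$,

$$\lambda\delta_x\delta_yE[N_xN_y]=u(x,y)+u(y,x)-\delta_x1_{\{x=y\}}. \tag{4.4}$$

For distinct $x,y\in F$, the same count combined with (4.3) gives

$$u(x,y)=E^x\int_{(0,\infty)}e^{-\lambda t}\ell^y(dt), \tag{4.5}$$

which does not depend on $F$. By (4.4), $\bar d(x,y)=\lambda E[\delta_xN_x-\delta_yN_y]^2$. This equals $d(x,y)$ plus $\varepsilon$ for each of the two points at which $\delta$ vanishes. Hence inequalities for $\bar d$ pass to $d$ as $\varepsilon\to0$.

For distinct states $y,z$, the function $\phi=u(\cdot,z)-u(\cdot,y)$ satisfies

$$\phi-p\phi=\delta_z1_{\{z\}}-\delta_y1_{\{y\}},\qquad\phi(z)-\phi(y)=R(y,z). \tag{4.6}$$

The first identity is immediate away from $*$. It holds at $*$ because both sides have integral zero under the invariant measure. Put $\pi(v)=\Pr_v(T_z<T_y)$. Since $\phi$ is harmonic off $\{y,z\}$ and $\phi(*)=0$, we obtain the classical identities

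$$u(v,z)-u(v,y)=R(y,z)[\pi(v)-\pi(*)],\qquad{\Pr}_y(T_z<T_y^+)=\frac{\delta_y}{R(y,z)}. \tag{4.7}$$

In particular $R(y,z)\ge\max(\delta_y,\delta_z)$.

**Lemma 4.3.** *For distinct states $x,y,z$,*

$$R(x,z)\le R(x,y)+R(y,z),\qquad R(x,z)\le\frac{R(x,y)R(y,z)}{\delta_y}. \tag{4.8}$$

*Moreover, with $\pi=\Pr_x(T_z<T_y)$,*

$$\min(\pi,1-\pi)\le\frac{R(x,y)\,\bar d(y,z)}{\delta_y\delta_z}. \tag{4.9}$$

*If the chain is reversible, the right side of (4.9) is at least $1/2$.*

The first inequality in (4.8) is the triangle inequality for commute times. The second amounts to Hadamard's inequality for a $2\times2$ M-matrix.

*Proof.* Watch the chain on $\{x,y,z\}$. Let $Q(v,w)$ be $1/\delta_v$ times its transition probability from $v$ to $w$, and put

$$q_v=\sum_{w\ne v}Q(v,w)=\sum_{w\ne v}Q(w,v)\le1/\delta_v.$$

By (4.7), for every ordering of the three states,

$$\frac1{R(y,z)}=Q(y,z)+\frac{Q(y,x)Q(x,z)}{q_x}=q_y-\frac{Q(y,x)Q(x,y)}{q_x}. \tag{4.10}$$

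Thus $q_x/R(y,z)=q_xq_y-Q(x,y)Q(y,x)$ is symmetric in $x,y$. It is also symmetric in $y,z$, so it has one value $\tau$ for all orderings, and $\tau\le q_xq_z$. The first inequality in (4.8) now follows from $q_y\le q_x+q_z$. For the second,

$$R(x,y)R(y,z)=\frac{q_xq_z}{\tau^2}\ge\frac1\tau=\frac{R(x,z)}{q_y}\ge\delta_yR(x,z).$$

We have $\pi=Q(x,z)/q_x$. Put $\hat\pi=Q(z,x)/q_x$. Adding (4.10) to its version with $y$ and $z$ exchanged gives

$$q_x\big[\pi\hat\pi+(1-\pi)(1-\hat\pi)\big]\le\frac1{\delta_y}+\frac1{\delta_z}-\frac2{R(y,z)}\le\frac{\bar d(y,z)}{\delta_y\delta_z}.$$

Here $q_x\ge1/R(x,y)$ by (4.10). The bracket is at least $\min(\pi,1-\pi)$. In the reversible case $\hat\pi=\pi$, and it is at least $1/2$. □

Letting $\varepsilon\to0$, we find in particular that for $x,y,z\in I_0$,

$$|\delta(x)-\delta(y)|\le d(x,y),\qquad d(x,z)\le d(x,y)+d(y,z)+2\delta(y). \tag{4.11}$$

### 4.3 Step three

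We prove the three cases of proposition 4.2 in turn.

*The reversible case.* Suppose that $y\ne z$ and $\delta(y),\delta(z)>0$. Lemma 4.3 with $x=*$ gives

$$d(y,z)\ge\frac{\delta(y)\delta(z)}{2u(y,y)}.$$

By (4.4), $u(y,y)$ does not depend on $z$. Since $\delta(z)\ge\delta(y)-d(y,z)$, the vector $Y(y)$ is at positive distance from the set of all other $Y(z)$ with $\delta(z)>0$. By separability, $\delta$ is positive at only countably many points. Remove these from $I_0$. Then (4.11) is the triangle inequality for $d$, which gives $c=1$.

*The general case.* The value $c=1/e$ follows from the next lemma on letting $\varepsilon\to0$.

**Lemma 4.4.** *For distinct states $x_0,\dots,x_k$,*

$$\bar d(x_0,x_k)\le e\sum_{i<k}\bar d(x_i,x_{i+1}).$$

*Proof.* Write $\delta_i=\delta_{x_i}$ and $R_i=R(x_i,x_{i+1})$, and let $S$ be the sum on the right. Define a continuous function $\beta$ on an interval $[0,L]$ as follows. It rises from $\delta_0$ to $R_0$, falls to $\delta_1$, rises to $R_1$, and so on until it falls to $\delta_k$, and $\log\beta$ always has slope $\pm2$. The total variation of $\beta$ is $S$, so

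$$S=2\int_0^L\beta(s)\,ds.$$

Let $s_i$ be the position of the valley $\delta_i$. Then $e^{s_{i+1}-s_i}=R_i/\sqrt{\delta_i\delta_{i+1}}$, and the multiplicative inequality in (4.8) gives

$$R(x_i,x_j)\le\sqrt{\delta_i\delta_j}\,e^{|s_i-s_j|}.$$

Assign to each $s$ an index $i(s)$ with $\beta(s)=\delta_{i(s)}e^{2|s-s_{i(s)}|}$, namely that of the valley at the foot of its slope. For $s\le s'$ it follows that

$$R(x_{i(s)},x_{i(s')})\le W(s,s'):=\sqrt{\beta(s)\beta(s')}\,e^{s'-s}. \tag{4.12}$$

Suppose first that $L\le1$, and put $g=\sqrt{\delta_0\delta_k}$. Since $\beta(s)\ge\max(\delta_0e^{-2s},\delta_ke^{-2(L-s)})$, we have $S\ge\delta_0+\delta_k-2ge^{-L}$. Using $2g\le\delta_0+\delta_k$, we get

$$\bar d(x_0,x_k)\le2ge^L-\delta_0-\delta_k\le e^L(\delta_0+\delta_k)-2g\le e^LS\le eS.$$

If $L>1$, take $i(0)=0$ and $i(L)=k$, and cut $[0,L]$ at the points of $U+\mathbb Z$, with $U$ uniform on $(0,1)$. The last cut is at $L-U'$, where $U'$ is also uniform. Apply the additive inequality in (4.8), then (4.12), and use $2W(s,s+1)\le e[\beta(s)+\beta(s+1)]$. This gives

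$$2R(x_0,x_k)\le\big[2W(0,U)-e\beta(U)\big]+2e\sum_{\text{cuts }s}\beta(s)+\big[2W(L-U',L)-e\beta(L-U')\big].$$

The middle term has mean $eS$. Write $\beta(s)=\delta_0w^2e^{-2s}$ with $w\ge1$. At $U=s$ the first bracket equals $\delta_0(2w-e^{1-2s}w^2)$. This is at most $\delta_0(2-e^{1-2s})$ for $s\le1/2$, and at most $\delta_0e^{2s-1}$ for $s\ge1/2$. The bounds at $s$ and $1-s$ add up to $2\delta_0$, so the bracket has mean at most $\delta_0$. Likewise the last bracket has mean at most $\delta_k$. Taking expectations finishes the proof. □

*The continuous case.* Suppose that $Y$ is uniformly continuous on $I_0$. By (4.11), both $d$ and $\delta$ extend continuously to all points of $I$, and (4.11) remains valid there. Let $\omega(r)=\sup\{d(y,z):|y-z|\le r\}$.

**Lemma 4.5.** *Let $J\subset I$ be a compact interval on which $\delta>0$. There is a constant $C$ such that, for all small $r$ and all $x_0<\dots<x_k$ in $I_0\cap J$ with gaps at most $r$,*

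$$d(x_0,x_k)\le\big(2+C\omega(r)\big)\sum_{i<k}d(x_i,x_{i+1}).$$

*Proof.* Write $\omega=\omega(r)$ and $\underline\delta=\min_J\delta$. No Poisson marks are needed, so $\bar d=d$. By (4.4), $R$ is bounded on $(I_0\cap J)\cup\{*\}$.

Take distinct $v,y,z\in I_0\cap J$ with $0<z-y\le r$. By (4.9), each of $\pi(v)$ and $\pi(*)$ is within $C\omega$ of 0 or 1. So for small $r$, (4.7) gives the dichotomy

$$|u(v,z)-u(v,y)|\le C\omega\qquad\text{or}\qquad|u(v,z)-u(v,y)|\ge\underline\delta/2. \tag{4.13}$$

We claim that the first alternative holds if $v\notin[y,z]$. The dichotomy also applies with $z$ replaced by any $w\in I_0\cap[y,z]$, and $I_0$ is dense. It therefore suffices to show that $u(v,\cdot)$ is uniformly continuous on $I_0\cap[y,z]$.

By (4.3) and (4.5),

$$u(v,w)=E\int_{[0,1]}\ell^v(dt)\int_{(t,\infty)}e^{-\lambda(s-t)}\ell^w(ds).$$

For $0<\eta<1$, define $u_\eta(v,w)$ by inserting the factor $\min((s-t)/\eta,1)$ in the inner integral. Let $B_\eta$ be the event that $X$ visits $[y,z]$ within time $\eta$ after an atom of $\ell^v$ in $[0,1]$. Then

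$$0\le u(v,w)-u_\eta(v,w)\le E\big[1_{B_\eta}\,\ell^v[0,1]\,\ell^w[0,2]\big].$$

There are finitely many such atoms, and $X=v$ at each of them. So $P(B_\eta)\to0$ by right-continuity. By the Cauchy–Schwarz inequality, $u_\eta(v,w)\to u(v,w)$ uniformly in $w$. Partial integration in $s$ gives, with constants depending on $v$ and $\eta$,

$$|u_\eta(v,w)-u_\eta(v,w')|\le C\,E\Big[\ell^v[0,1]\int_0^\infty e^{-\lambda s}\big|\ell^w[0,s]-\ell^{w'}[0,s]\big|\,ds\Big]\le C\sqrt{d(w,w')}.$$

This proves the claim.

Now take $F=\{x_0,\dots,x_k\}$ and use the notation $\delta_i,R_i,S$ of lemma 4.4. Apply the claim and (4.7) to $(y,z)=(x_i,x_{i+1})$. Either $\pi(v)\le C\omega$ for every state $v\ne y,z$, including $*$, or $1-\pi(v)\le C\omega$ for every such state. We call step $i$ *upward* in the first case and *downward* in the second.

For an upward step put $p_i=p(x_i,x_{i+1})$. Conditioning on the first move in (4.7) gives $\delta_i/R_i\le p_i+C\omega(1-p_i)$. Thus

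$$(1-C\omega)(1-p_i)\le1-\delta_i/R_i\le\omega/\underline\delta.$$

Consequently

$$p_i\ge1-C\omega,\qquad\delta_i\frac{1-p_i}{p_i}\le\vartheta\,(R_i-\delta_i),\quad\text{where }\vartheta=1+C\omega. \tag{4.14}$$

For a downward step the same holds with the two points exchanged.

For small $r$, all steps have the same direction. Two steps pointing away from $x_i$ would give total probability greater than 1. Two steps pointing towards $x_i$ would give a stationary inflow close to $2/\delta_i$, whereas the inflow is $1/\delta_i$. Reversing the labels if necessary, we may assume (4.14) for every $i<k$.

Let $\phi=u(\cdot,x_k)-u(\cdot,x_0)$, and let $\mathsf v=p(\phi^2)-(p\phi)^2$ be its one-step variance. Write $d=d(x_0,x_k)$ and $\Delta=\delta_k-\delta_0$. With norms taken under the invariant measure, (4.6) gives

$$\sum_x\frac{\mathsf v(x)}{\delta_x}=\|\phi\|^2-\|p\phi\|^2=2\langle\phi,\phi-p\phi\rangle-\|\phi-p\phi\|^2=d.$$

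Consider one move from $x_i$. The covariance of the new value of $\phi$ with the indicator of a move to $x_{i+1}$ is $p_i[\phi(x_{i+1})-p\phi(x_i)]$. Hence

$$\big[\phi(x_{i+1})-p\phi(x_i)\big]^2\le\frac{1-p_i}{p_i}\,\mathsf v(x_i)\le\vartheta\,(R_i-\delta_i)\frac{\mathsf v(x_i)}{\delta_i}.$$

By (4.6), the differences inside the square sum to $R(x_0,x_k)-\delta_0=(d+\Delta)/2$. Also $\sum_{i<k}(R_i-\delta_i)=(S+\Delta)/2$. The Cauchy–Schwarz inequality now yields

$$(d+\Delta)^2\le2\vartheta\,d\,(S+\Delta).$$

Since $|\Delta|\le S$ by (4.11), we conclude that $d\le(4\vartheta-2)S$. □

It remains to deal with the zeros of $\delta$. In proposition 4.2 we may assume that $\liminf S_n<\infty$. Let $\Lambda_n$ put mass $d(x_i,x_{i+1})$ at each point $x_i<b$ of the $n$-th partition. Along a subsequence, $\Lambda_n$ converges weakly to a measure $\Lambda$ on $[a,b]$ of total mass $\liminf S_n$. Apply lemmas 4.4 and 4.5 on compact subintervals of $(x,y)$ and use the continuity of $d$. For $a\le x<y\le b$ this gives

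$$d(x,y)\le e\,\Lambda(x,y),\qquad\text{and}\qquad d(x,y)\le2\Lambda(x,y)\ \text{ if }\delta>0\text{ on }(x,y), \tag{4.15}$$

where $\Lambda(x,y)$ is the mass of the open interval.

Given $\eta>0$, select finitely many components of $\{\delta>0\}\cap[a,b]$, including any that contain $a$ or $b$, so that the others have total $\Lambda$-mass at most $\eta$. Removing the selected components leaves finitely many closed intervals $[x,y]$ with $\delta(x)=\delta(y)=0$.

Consider such an interval, and a component $U$ inside it. Since $\delta$ vanishes at the ends of $U$, (4.11) and (4.15) show that both $d$ and $\delta$ are at most $e\Lambda(U)$ on $U$. Among the partition points in each such $U$, keep only the first and the last. Apply (4.11) repeatedly along the remaining partition points of $[x,y]$. Each $U$ contributes at most one new increment and two error terms $2\delta$. Letting $n\to\infty$ gives

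$$d(x,y)\le\Lambda[x,y]+5e\sum_{U\subset[x,y]}\Lambda(U).$$

Finally, these closed intervals meet the selected components at zeros of $\delta$, where (4.11) has no error term. Using (4.15) on the selected components, we obtain

$$d(a,b)\le2\Lambda[a,b]+5e\eta.$$

Letting $\eta\to0$ gives $c=1/2$. This completes the proofs of proposition 4.2 and theorem 3.1. □
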